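\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Curvature Determines the Rate of Convergence of the Augmented Lagrangian Method for a Convex Composite Optimization Problem with Random Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the augmented Lagrangian method for minimizing an arbitrary closed convex function on $\R^N$ under a proportional number of uniformly random linear constraints, with a Gaussian right-hand side and linear term. Let $W$ be the Jacobian of the proximal mapping at the solution and let $\eta=N^{-1}\tr W(I-W)$. Assuming only that the solution is bounded on the scale of the data, we prove that, with high probability, the condition number of the KKT system is of order $1/\eta$ and the local ratio of the method with penalty parameter $c$ is $1/(1+c\lambda)$ with $\lambda$ of order $\eta$. These estimates are two-sided, their constants depend on neither the function nor the dimension, and they hold down to $\eta\asymp\sqrt{\log N/N}$. A lower bound on the same trace at Gaussian points gives a global error bound and a linear rate from every starting point. As a consequence, random conic programs over products of a fixed semialgebraic cone have a dimension-free error bound if and only if the cone is not polyhedral. We also verify the assumptions for semidefinite nuclear norm problems.

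\vskip 12pt\noindent\textbf{Key words}: Composite optimization, the augmented Lagrangian method, rate of convergence, error bound, random subspace, Kac--Rice formula.
\end{abstract}

\section{Introduction}

Conic programming and norm minimization both ask for the minimum of a nonsmooth convex function over an affine space, and the augmented Lagrangian method is a standard solver for large instances of either kind. Its local theory gives a linear rate with a ratio of the form $\varrho/c$, where $c$ is the penalty parameter. Such an estimate explains the behavior of the method on a large problem only if one knows how $\varrho$ depends on the problem and on its dimension. We consider this question for

\medskip\noindent(RCOP)
\[
\min\ \theta(X_0+x)-\ip{Y_0}{x}\quad{\rm s.t.}\quad x\in L,
\]
where $\theta:\R^N\to\R\cup\{+\infty\}$ is any proper closed convex function and $L$ is a uniformly distributed subspace of codimension $m$, such as the kernel of an $m\times N$ Gaussian matrix. We fix $\delta\in(0,1/2]$ and suppose that
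\[
\mu:=m/N\in[\delta,1-\delta].
\]
The vectors $X_0,Y_0$ are Gaussian, and $L,X_0,Y_0$ are independent. Throughout, a \emph{Gaussian vector} has law ${\cal N}(0,I/N)$, so that its norm is close to one. Deterministic shifts and scalings of the data can be absorbed in $\theta$. Thus (RCOP) includes problems whose right-hand side and cost are Gaussian perturbations of prescribed ones.

For $c>0$, let $\theta_c(Z):=\min_X\{\theta(X)+\frac c2\|X-Z\|^2\}$ and
\[
L_c(x,Y):=\theta_c(X_0+x+Y/c)-\ip{Y_0}{x}-\frac{\|Y\|^2}{2c}.
\]
Starting from any $Y^0$, the augmented Lagrangian method computes
\begin{equation}\label{alm}
x^k\in\mathop{\rm argmin}_{x\in L}L_c(x,Y^k),\qquad Y^{k+1}:=\nabla\theta_c(X_0+x^k+Y^k/c).
\end{equation}

The method goes back to Hestenes \cite{H69} and Powell \cite{P69}. For convex problems, Rockafellar \cite{R76} and Luque \cite{L84} derived its linear rate from error bounds. Sun, Sun and Zhang \cite{SSZ08} obtained a ratio proportional to $1/c$ for nonlinear semidefinite programming under constraint nondegeneracy and the strong second order sufficient condition. Zhang, Zhang and Wu \cite{ZZW17}, whose paper is our starting point, formulated two assumptions that give this ratio for general composite problems. They verified them for the nuclear norm with a semidefinite constraint, and proposed doing so for other problems. The hypotheses have been weakened in several directions \cite{CST19,KS19,R23}, and there are parallel results for splitting methods \cite{KJY25,J26}. In these works the constant depends on the unknown solution. In \cite{ZZW17}, for example, it involves the reciprocal of the smallest nonzero eigenvalue of the optimal matrix.

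For random problems, much is known about feasibility, recovery thresholds, the rank of the solution and Renegar's condition number \cite{ALMT14,AB15,AL17}. Convergence rates have been quantified for particular functions, mostly when the solution is chosen before the constraints. Ding and Wang \cite{DW23} proved dimension-free sharpness for signal recovery problems. For linear programs with a planted solution, Xiong \cite{X25} bounded the local phase of a primal-dual method by $O(\sqrt{mN}\log(1/\epsilon))$ iterations.

The objective of this paper is to determine the order of the constant, from above and below, for all $\theta$ at once and without planting a solution. For a symmetric matrix $W$ with $0\preceq W\preceq I$, define its \emph{curvature} by
\[
\eta(W):=N^{-1}\tr W(I-W).
\]
We apply this to the Jacobian of the proximal mapping of $\theta$. The result is zero if $\theta$ is polyhedral, and is $N^{-1}\tr H(I+H)^{-2}$ if $\theta$ has Hessian $H$. For the semidefinite cone it is a sum over the pairs of eigenvalues of opposite signs, which are the pairs that produce the sigma term in \cite{SSZ08,ZZW17}. Theorem \ref{th-local} shows that the curvature at the solution is, up to constant factors, both the local error bound modulus and the number $\lambda$ in the exact local ratio $1/(1+c\lambda)$. Theorem \ref{th-global} gives a global error bound. Neither theorem assumes semismoothness, cone reducibility, nondegeneracy or strict complementarity.

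The proofs use several earlier ideas. The resemblance between random convex programs and Gaussian denoising is known from message passing and Gaussian comparison \cite{BM12,TOH15}. We need it for the Jacobian at the solution, which is not a continuous function of the solution, and jointly with $L$. We obtain this from a Kac--Rice computation, in the spirit of the planting argument of \cite{AC08}. Celentano, Fan and Mei \cite{CFM23} combined the Kac--Rice formula with Gaussian comparison to prove local convexity of a specific free energy. In replica calculations, the curvature corresponds to the de Almeida--Thouless stability margin \cite{AT78}.

Section \ref{sec-general} collects deterministic facts and states two assumptions. Section \ref{sec-prob} develops the probabilistic tools. Section \ref{sec-main} proves the main theorems and applies them to products of cones and to semidefinite nuclear norm problems. Section \ref{sec-end} concludes.

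\section{General facts on the rate of convergence}\label{sec-general}

Let $P$ and $Q=I-P$ be the orthogonal projectors onto $L^\perp$ and $L$. A \emph{KKT pair} of (RCOP) is a pair $(\ol X,\ol Y)$ such that
\[
\ol Y\in\partial\theta(\ol X),\qquad \ol X\in X_0+L,\qquad \ol Y\in Y_0+L^\perp .
\]
The graph of $\partial\theta$ is parametrized by $X(Z):=\prox_\theta(Z)$ and $Y(Z):=Z-X(Z)$. Hence KKT pairs correspond, through $\ol Z=\ol X+\ol Y$, to the solutions of
\begin{equation}\label{kkt}
\Phi(Z):=PX(Z)+QY(Z)=\xi,\qquad \xi:=PX_0+QY_0 .
\end{equation}
The set of \emph{increments} at $Z$ is
\[
\Gamma_Z:=\{(X(Z')-X(Z),\,Y(Z')-Y(Z)):Z'\in\R^N\}.
\]
For $(x,y)\in\Gamma_Z$ we have $\ip{Px+Qy}{Qx+Py}=\ip xy\ge0$. Therefore $\Phi$ is firmly nonexpansive, and
\begin{equation}\label{flat}
0\le\ip xy\le\|Px+Qy\|\,\|x+y\|.
\end{equation}

The first proposition follows the arguments of \cite{R76,L84}. We write $X^{k+1}:=X_0+x^k+(Y^k-Y^{k+1})/c$, so that $Y^{k+1}\in\partial\theta(X^{k+1})$.

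\begin{prop}\label{p-rate}
Suppose that $\Phi(\ol Z)=\xi$ and that $\|\Phi(Z)-\xi\|\ge\kappa\|Z-\ol Z\|$ whenever $\|Z-\ol Z\|\le\rho$, where $\kappa,\rho>0$. Then the KKT pair is unique and
\begin{equation}\label{eb}
\|\Phi(Z)-\xi\|\ge\kappa\min\{\|Z-\ol Z\|,\rho\}\quad\forall\,Z\in\R^N.
\end{equation}
For any $c>0$ and $Y^0$, the method \eqref{alm} is well defined and, with $\kappa':=\kappa\min\{1,\rho/\|Y^0-\ol Y\|\}$,
\begin{equation}\label{rate}
\|Y^{k+1}-\ol Y\|\le\frac{\|Y^k-\ol Y\|}{\sqrt{1+(c\kappa')^2}},\qquad
\min\{\|X^{k+1}-\ol X\|,\rho\}\le\frac{\|Y^k-\ol Y\|}{c\kappa}\quad\forall\,k\ge0.
\end{equation}
\end{prop}

\begin{proof}
The solution set of \eqref{kkt} is convex and $\ol Z$ is isolated in it, so it is $\{\ol Z\}$. Let $\|Z-\ol Z\|>\rho$ and $s\in(0,1)$. The iterates of the averaged mapping $I-s(\Phi-\xi)$ from $Z$ converge to $\ol Z$, and their residuals do not increase. The first iterate within distance $\rho$ of $\ol Z$ is at distance at least $\rho-s\|\Phi(Z)-\xi\|$ from it. Letting $s\downarrow0$ gives \eqref{eb}.

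Problem (RCOP) has a unique solution, and $\theta_c$ has the same recession function as $\theta$. So $L_c(\cdot,Y^k)$ is level-bounded on $L$ and $x^k$ exists. Its optimality gives $Y^{k+1}\in Y_0+L^\perp$, whence
\begin{equation}\label{step}
\Phi(X^{k+1}+Y^{k+1})-\xi=P(Y^k-Y^{k+1})/c .
\end{equation}
Monotonicity of $\partial\theta$ gives $\ip{Y^k-Y^{k+1}}{Y^{k+1}-\ol Y}\ge0$, that is,
\[
\|Y^{k+1}-\ol Y\|^2+\|Y^{k+1}-Y^k\|^2\le\|Y^k-\ol Y\|^2 .
\]
Since $\|x\|,\|y\|\le\|x+y\|$ for every increment, \eqref{rate} follows from this inequality, \eqref{eb} and \eqref{step}.
\end{proof}

For a symmetric $W$ with $0\preceq W\preceq I$ and a subspace $V$, let $\Gamma(W):=\{(Wh,(I-W)h):h\in\R^N\}$ and
\[
\kappa(W):=\sigma_{\min}\big(PW+Q(I-W)\big),\qquad
\lambda(W,V):=\inf\Big\{\frac{\ip xy}{\|y\|^2}:(x,y)\in\Gamma(W),\ 0\ne y\in V\Big\}.
\]
Inequality \eqref{flat} also holds on $\Gamma(W)$. If $W$ has eigenvalues $w_i$, then $\lambda(W,V)$ is the least eigenvalue on $V$ of the quadratic form $\Omega_W$ that has the eigenvectors of $W$ and the eigenvalues $w_i/(1-w_i)\in[0,\infty]$.

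For $\tau>0$, the mapping $(x,y)\mapsto(x,\tau y)$ takes $\Gamma(W)$ to $\Gamma(W_\tau)$, where $W_\tau:=W(W+\tau(I-W))^{-1}$. Passing from $W$ to $W_\tau$ changes $\eta$ and $\lambda$ by a factor of at most $\max\{\tau,1/\tau\}$, and changes $\kappa$ by at most twice that factor.

We call a KKT pair \emph{regular} if $\prox_\theta$ has a Jacobian $W$ at $\ol Z$ and $\kappa(W)>0$. In this case
\[
\kappa(W)=\liminf_{Z\to\ol Z}\|\Phi(Z)-\xi\|/\|Z-\ol Z\|,
\]
so $\kappa(W)$ is the best local error bound modulus and $1/\kappa(W)$ is the condition number of \eqref{kkt}.

\begin{prop}\label{p-local}
For every $W$ as above, $\kappa(W)\le\lambda(W,L^\perp)$. At a regular KKT pair with Jacobian $W$, one step $Y\mapsto Y^+$ of \eqref{alm} satisfies
\begin{equation}\label{ratio}
\limsup_{Y\to\ol Y,\ Y\in Y_0+L^\perp}\frac{\|Y^+-\ol Y\|}{\|Y-\ol Y\|}=\frac1{1+c\,\lambda(W,L^\perp)}\quad\forall\,c>0 .
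\end{equation}
\end{prop}

\begin{proof}
Let $\lambda:=\lambda(W,L^\perp)$. If $\lambda<\infty$, let $(x,y)$ attain it. Then $x-\lambda y$ is orthogonal to $L^\perp\cap{\rm range}(I-W)$, so it lies in $L+\ker(I-W)$. After adding an element of $\ker(I-W)$ to $x$, we have
\begin{equation}\label{eig}
(x,y)\in\Gamma(W),\qquad Px=\lambda y,\qquad Qy=0.
\end{equation}
Hence $\kappa(W)\|x+y\|\le\lambda\|y\|\le\lambda\|x+y\|$.

At a regular pair, put $h:=X^++Y^+-\ol Z$. By \eqref{eb} and \eqref{step}, $\|h\|=O(\|Y-\ol Y\|)$ and
\[
Jh=Y-\ol Y+o(\|h\|),\qquad J:=P(cW+I-W)+Q(I-W).
\]
If $Jh=0$, then $(x,y):=(Wh,(I-W)h)$ satisfies $Qy=0$ and $cPx=-y$. This gives $\|y\|^2=-c\ip xy\le0$, so $Px+Qy=0$ and $h=0$. Thus $J$ is invertible, and the left side of \eqref{ratio} is the maximum of $\|y\|/\|y+cPx\|$ over nonzero $(x,y)\in\Gamma(W)$ with $y\in L^\perp$. If $\lambda=\infty$, it is zero. Otherwise $\ip{y+cPx}{y}\ge(1+c\lambda)\|y\|^2$ bounds it by $1/(1+c\lambda)$, and \eqref{eig} attains the bound.
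\end{proof}

We now return to random data and state two assumptions.

\medskip\noindent{\bf Assumption C1.} Problem (RCOP) has a KKT pair with $\|\ol X\|\le\Lambda$ and $\|\ol Y\|\le\Lambda$.

\medskip\noindent{\bf Assumption C2.} For all $\sigma,\tau\in[1/R,R]$, the Jacobian $W$ of $\prox_{\tau\theta}$ at $\sigma G$, where $G$ is a Gaussian vector, satisfies
\[
\Prob\big(|N^{-1}\tr W-\mu|\le\delta/4,\ \eta(W)<\eta_0\big)\le\alpha .
\]

Assumption C1 fixes the scale. It is an event, and our theorems bound the probability that it holds while the conclusion fails. Assumption C2, with parameters $(R,\eta_0,\alpha)$, involves neither $L$ nor the solution. It is needed only for the global result.

\section{Probabilistic analysis for RCOP}\label{sec-prob}

From now on $K$ denotes a sufficiently large constant that depends only on $\delta$ and $\Lambda$ and may change from line to line. We may suppose that $N$ exceeds any such constant, since otherwise our final probability bounds are trivial. We write $d:=N-m$, and $\Pi_V$ for the projection onto $V$. Sets defined below by the existence of a vector are analytic, and hence measurable.

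\subsection{Properties of Gaussian vectors and random subspaces}

For a set $S$ of unit vectors, let $w(S):=\E\sup_{x\in S}\ip xG$. The first lemma is a form of Gordon's escape theorem \cite{G88}.

\begin{lemma}\label{l-gordon}
Let $S$ be a set of unit vectors in a subspace $E\subseteq\R^N$, and let $V$ be a uniform $k$-dimensional subspace of $E$. If $t\in(0,1]$ and $w(S)\le\sqrt{(k-1)/N}-2t$, then $\inf_{x\in S}\|\Pi_Vx\|\ge t/3$ with probability at least $1-2e^{-Nt^2/2}$.
\end{lemma}

\begin{proof}
Realize $V$ as the row space of a matrix $A:E\to\R^k$ with independent ${\cal N}(0,1/N)$ entries. Gordon's inequality gives $\E\inf_S\|Ax\|\ge\sqrt{(k-1)/N}-w(S)$. By Gaussian concentration, $\inf_S\|Ax\|\ge t$ and $\|A\|_2\le3$ with the stated probability. Finally, $\|Ax\|\le\|A\|_2\|\Pi_Vx\|$.
\end{proof}

The next lemma is an exponential version of Stein's identity; see \cite{BZ21} for related results.

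\begin{lemma}\label{l-div}
Let $f:\R^N\to\R^N$ be $1$-Lipschitz with an almost everywhere symmetric Jacobian. For $t\in(0,1]$,
\[
\Prob\big(\|f(G)\|\le2,\ |N^{-1}\tr {\rm D}f(G)-\ip G{f(G)}|>t\big)\le2e^{-Nt^2/12}.
\]
\end{lemma}

\begin{proof}
For $|s|\le1/2$ the mapping $I+sf$ is a bi-Lipschitz bijection. A change of variables gives
\[
\E\big[\det(I+s{\rm D}f)\exp(-Ns\ip Gf-Ns^2\|f\|^2/2)\big]=1 .
\]
We have $\log\det(I+s{\rm D}f)\ge s\tr{\rm D}f-Ns^2$. So where $\|f\|\le2$, the integrand is at least $\exp(s\tr{\rm D}f-Ns\ip Gf-3Ns^2)$. Take $s=\pm t/6$ and apply Markov's inequality.
\end{proof}

If $P$ is an orthogonal projector of rank $m$, and $A={\rm Diag}(a)$ and $B={\rm Diag}(b)$, then
\begin{equation}\label{cb}
\det(PA+(I-P)B)=\sum_{|J|=m}\det(P_{JJ})\prod_{i\in J}a_i\prod_{i\notin J}b_i .
\end{equation}
Indeed, write $P=UU^T$ with $U^TU=I_m$. For invertible $B$ the left side is $\det B\,\det(U^TAB^{-1}U)$, and the Cauchy--Binet formula applies. The general case follows by continuity.

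\begin{lemma}\label{l-minor}
Let $D$ be a $k\times k$ principal minor of the projector onto a uniform $k$-dimensional subspace of $\R^n$, where $1\le k<n$. Then
\[
\E D=\binom nk^{-1},\qquad \E(D/\E D)^2\le n^2,\qquad \E(D/\E D)^{-1/4}\le Kn .
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt orthogonalization, $D$ is distributed as a product of independent variables $B_i\sim{\rm Beta}(i/2,(n-k)/2)$, $1\le i\le k$. Here $\E B_i=i/(i+n-k)$ and $\E B_i^s=\E(\chi_i^2)^s/\E(\chi^2_{i+n-k})^s$. For $s=2$ and $s=-1/4$, Jensen's inequality in the denominator gives $\E(B_i/\E B_i)^s\le\E(\chi_i^2/i)^s$. For $s=2$ the right side is $(i+2)/i$. For $s=-1/4$ it is finite, and it is at most $(i/(i-2))^{1/4}$ when $i\ge3$. The products telescope.
\end{proof}

The following lemma will supply the upper bounds. It locates the least eigenvalue by evaluating a characteristic polynomial at three points.

\begin{lemma}\label{l-upper}
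Let $V$ be a uniform $m$-dimensional subspace of $\R^N$, where only $\mu\in[\delta/2,1-\delta/2]$ is required. Let $0\preceq W\preceq I$ and $\eta:=\eta(W)\ge K\log N/N$. If $|N^{-1}\tr W-\mu|\le\zeta:=\delta\eta/1000$, then
\[
\Prob\big(\lambda(W,V)>(100/\delta)^2\eta\big)\le KNe^{-\zeta N/4}.
\]
\end{lemma}

\begin{proof}
Let $\Delta(z):=\det\big(\Pi_V(W+z(I-W))+(I-\Pi_V)(I-W)\big)$. For $z\ge0$ define
\[
\varphi(z,s):=\frac1N\sum_i\log\big(1-w_i+e^s(w_i+z(1-w_i))\big)-\mu s,\qquad \varphi(z):=\inf_{s\in\R}\varphi(z,s).
\]
The function $\ell:=\varphi(0,\cdot)$ satisfies $\ell(0)=0$, $|\ell'(0)|\le\zeta$ and $\eta e^{-|s|}\le\ell''(s)\le\eta e^{|s|}$. Hence
\[
\ell(s)\ge-\zeta\ \ (|s|\le1),\qquad \ell(s)\ge\eta|s|/3\ \ (|s|\ge1),\qquad \ell(s)\le2\eta e^{|s|}.
\]
Moreover,
\[
\varphi(z,s)-\ell(s)=\frac1N\sum_i\log\Big(1+\frac{ze^s(1-w_i)}{1-w_i+e^sw_i}\Big)\in[0,ze^s].
\]
For $z=\eta\le1/4$ and $|s|\le1$, this difference is at least $\frac{\eta}{3N}\sum_i(1-w_i)\ge\delta\eta/7$. It follows that the infimum is attained and that
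\begin{equation}\label{phi}
-\zeta\le\varphi(0)\le0,\qquad \varphi(\eta)\ge\delta\eta/8,\qquad \varphi(M\eta)\le3\sqrt M\eta,
\end{equation}
where $M:=(100/\delta)^2$ and the last bound comes from $e^s=M^{-1/2}$.

By \eqref{cb} and Lemma \ref{l-minor}, $\binom Nm\E\Delta(z)$ is the coefficient of $e^{ms}$ in $e^{N\varphi(z,s)+ms}$. At the minimizing $s$, it equals $e^{N\varphi(z)}$ times the probability that a certain sum of $N$ independent Bernoulli variables, whose mean is $m$, takes the value $m$. An integer mean of such a sum is its mode \cite{D64}, so this probability lies in $[1/(N+1),1]$.

Again by \eqref{cb}, $\Delta(z)/\E\Delta(z)$ is a convex combination of variables distributed as $D/\E D$. Its mean is one and, by convexity, its moment of order $-1/4$ is at most $KN$. So it lies in $[e^{-\zeta N},e^{\zeta N}]$ for $z=0,\eta,M\eta$, outside an event of probability $KNe^{-\zeta N/4}$. Then $\psi(z):=N^{-1}\log(\Delta(z)/\Delta(0))$ is within $3\zeta$ of $\varphi(z)-\varphi(0)$ at these points, and \eqref{phi} gives
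\begin{equation}\label{psi}
\psi(\eta)\ge\delta\eta/10,\qquad \psi(M\eta)\le4\sqrt M\eta .
\end{equation}

If $\Delta(-\nu)=0$, there is a complex $h\ne0$ such that $y:=(I-W)h$ lies in the complexification of $V$ and $\Pi_VWh=\nu y$. Since $\Delta(0)\neq0$, we have $y\ne0$. Thus $\nu=\ip{Wh}y/\|y\|^2$ is real and at least $\lambda(W,V)$. Consequently $\psi(z)=N^{-1}\sum_j\log(1+z/\nu_j)$ with all $\nu_j\ge\lambda(W,V)$. If $\lambda(W,V)>M\eta$, then $\psi(M\eta)\ge\frac M2\psi(\eta)$, which contradicts \eqref{psi}.
\end{proof}

\subsection{Comparison with Gaussian denoising}

The KKT pairs depend only on $(L,\xi)$, and $\xi$ is a Gaussian vector independent of $L$. For fixed $L$, the image under $\Phi$ of the points where $\prox_\theta$ is not differentiable or ${\rm D}\Phi$ is singular is a null set, by the area formula. Hence, almost surely, a KKT pair is regular and unique if it exists.

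We realize $\xi$ in a particular way. Let $\varepsilon:=1/N$, let $\widehat X,\widehat Y$ be Gaussian vectors multiplied by $\sqrt{1-\varepsilon^2}$, and let $G_0$ be a Gaussian vector, with $L,\widehat X,\widehat Y,G_0$ independent. Put $\xi:=P\widehat X+Q\widehat Y+\varepsilon G_0$, which leaves the law of $(L,\xi)$ unchanged. To each $Z$ we associate
\[
u:=X(Z)-\widehat X,\qquad v:=Y(Z)-\widehat Y,\qquad F:=\spn\{u,v\},\qquad V:=L^\perp\cap F^\perp .
\]
Equation \eqref{kkt} becomes $Pu+Qv=\varepsilon G_0$. Let $\Lambda_0:=\Lambda+2+2/\sqrt\delta$ and $\gamma:=\sqrt\delta/(3\Lambda_0)$. We call $Z$ \emph{admissible} if
\[
\|u\|,\|v\|\in[1/\Lambda_0,\Lambda_0]\quad{\rm and}\quad|\ip uv|\le4\Lambda_0\varepsilon .
\]

At the solution, $L$ almost contains $u$ and is almost orthogonal to $v$. So its randomness is of no use inside the plane $F$. The next lemma shows that an increment violating the error bound stays away from this plane. The reason is that $u$ contains noise of which the solution is independent.

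\begin{lemma}\label{l-adm}
Let $\Gamma$ be either $\Gamma_{\ol Z}$ or $\Gamma({\rm D}\prox_\theta(\ol Z))$, and let $\kappa\in(0,\gamma/10]$ and $\rho>0$ be functions of $\ol Z$. Outside an event of probability $Ke^{-N/K}$, Assumption C1 implies the following.
\begin{itemize}
\item[\rm(i)] The point $\ol Z$ is admissible.
\item[\rm(ii)] If some $(x,y)\in\Gamma$ satisfies
\begin{equation}\label{viol}
0<\|x+y\|\le\rho,\qquad\|x\|\ge\|y\|,\qquad\|Px+Qy\|<\kappa\|x+y\|,
\end{equation}
then some $(x,y)\in\Gamma$ satisfies
\begin{equation}\label{viol2}
0<\|x\|\le\rho,\quad\ip xy\le4\kappa\|x\|^2,\quad\dist(x,F)\ge\gamma\|x\|,\quad\|\Pi_Vx\|\le2\kappa\|x\|.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $(L,\xi)$, and fix a pair satisfying \eqref{viol} if there is one; otherwise fix any $x\ne0$. The vectors $Q\widehat X$ and $P\widehat Y$ are still Gaussian on $L$ and $L^\perp$, with covariance $(1-\varepsilon^2)I/N$. Projecting $u$ onto $L\cap x^\perp$ and $v$ onto $L^\perp$, we find that
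\[
\dist(u,\R x)\ge\sqrt\delta/2\quad{\rm and}\quad\|v\|\ge\sqrt\delta/2
\]
outside an event of conditional probability $Ke^{-N/K}$. Discard also the event, of probability at most $Ke^{-N/K}$, that one of $\widehat X,\widehat Y,G_0$ has norm greater than $2$. Then (i) holds, because $|\ip uv|\le\|Pu\|\|v\|+\|u\|\|Qv\|$.

In (ii) we have $\|x\|\le\|x+y\|\le2\|x\|$. So \eqref{flat} and $V\subseteq L^\perp$ give all of \eqref{viol2} except the bound on the distance. The unit vectors $x^\circ,u^\circ,v^\circ$ in the directions of $x,u,v$ satisfy
\[
\ip{x^\circ}{u^\circ}^2\le1-\tfrac94\gamma^2,\qquad|\ip{x^\circ}{v^\circ}|\le\|Px^\circ\|+\|Qv^\circ\|\le2\kappa+K/N,\qquad|\ip{u^\circ}{v^\circ}|\le K/N .
\]
Hence $\|\Pi_Fx^\circ\|^2\le1-\gamma^2$.
\end{proof}

For the rest of this section $\widehat X$ and $\widehat Y$ are fixed. To an admissible $Z$ we assign the pair $(\sigma,\tau)$ obtained by rounding
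\begin{equation}\label{param}
\frac{\|u\|}{\sqrt\mu}\qquad{\rm and}\qquad\sqrt{\frac{1-\mu}{\mu}}\,\frac{\|u\|}{\|v\|}
\end{equation}
up to multiples of $1/N$. These pairs belong to a fixed grid ${\cal G}\subset[1/\Lambda_1,\Lambda_1]^2$ of at most $KN^2$ points, where $\Lambda_1$ depends only on $\delta$ and $\Lambda$. For each $(\sigma,\tau)\in{\cal G}$, the mapping $Z\mapsto G:=(u+\tau v)/\sigma$ is a bi-Lipschitz bijection of $\R^N$. We denote its inverse by $Z_{\sigma,\tau}$. In the new variable,
\[
u/\sigma=f(G):=\sigma^{-1}\big(\prox_{\tau\theta}(\widehat X+\tau\widehat Y+\sigma G)-\widehat X\big).
\]
If $\prox_\theta$ has Jacobian $W$ at $Z$, then ${\rm D}f(G)=W_\tau$. Let ${\cal T}_{\sigma,\tau}$ be the set of $G$ for which $Z_{\sigma,\tau}(G)$ is admissible and is assigned $(\sigma,\tau)$. On this set, $F=\spn\{G,f(G)\}$ and
\begin{equation}\label{match}
\big|\|G\|^2-1\big|+\big|\|f(G)\|^2-\mu\big|+\big|\ip G{f(G)}-\mu\big|\le K/N .
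\end{equation}

The following proposition allows us, at a polynomial cost, to treat $G$ as a Gaussian vector and $V$ as a uniform subspace of $F^\perp$.

\begin{prop}\label{p-plant}
Let ${\cal U}$ be a measurable set of pairs $(Z,V')$, where $Z$ is admissible and $V'$ is an $(m-2)$-dimensional subspace of $F^\perp$. Let $\pi(Z)$ be the probability that $(Z,V')\in{\cal U}$ for a uniform such $V'$. Then
\[
\Prob\big(\exists\,Z:\Phi(Z)=\xi,\ (Z,V)\in{\cal U}\big)\le KN^9\sum_{(\sigma,\tau)\in{\cal G}}\E\Big[{\bf 1}_{{\cal T}_{\sigma,\tau}}(G)\,\pi(Z_{\sigma,\tau}(G))^{1/2}\Big].
\]
\end{prop}

\begin{proof}
Let $\phi$ be the density of $\varepsilon G_0$. By the area formula, the left side is at most
\begin{equation}\label{kr}
\int\E_L\big[\phi(Pu+Qv)\,\det(PW+Q(I-W))\,{\bf 1}_{\cal U}(Z,V)\big]\,dZ,
\end{equation}
where $W={\rm D}\prox_\theta(Z)$. Fix an admissible $Z$ at which $W$ exists, and work in an eigenbasis of $W$. Put
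\[
a(W):=\sum_{|J|=m}\prod_{i\in J}w_i\prod_{i\notin J}(1-w_i),\qquad
b(Z):=\Big(\frac m{2\pi e\|u\|^2}\Big)^{m/2}\Big(\frac d{2\pi e\|v\|^2}\Big)^{d/2}.
\]
Let $B$ be the $2\times2$ compression of $P$ to $F$. It determines $\phi(Pu+Qv)$. It has the matrix beta density \cite[Theorem 3.3.1]{M82}
\[
\frac{(N-2)!}{4\pi(m-2)!(d-2)!}\,\det(B)^{(m-3)/2}\det(I-B)^{(d-3)/2}
\]
on the set $0\prec B\prec I$, whose volume is less than one. We have $\det B\le\|Pu\|^2/\|u\|^2$ and
\[
\sup_{s\ge0}\,(s/\|u\|^2)^{(m-3)/2}e^{-Ns/(2\varepsilon^2)}\le\Big(\frac{\mu\varepsilon^2}{e\|u\|^2}\Big)^{(m-3)/2}.
\]
The same bounds hold with $I-B$, $Q$, $v$, $d$ and $1-\mu$. Therefore
\begin{equation}\label{small}
\E_L\,\phi(Pu+Qv)\le KN^2\varepsilon^{-6}\binom{N-4}{m-2}b(Z).
\end{equation}

Next, condition on $(Pu,Pv)$. Almost surely $F':=F+PF$ is a four-dimensional invariant subspace on which $P$ has rank two. By rotational invariance, $P$ is a uniform projector of rank $m-2$ on $F'^\perp$. Let $\omega_0$ and $\omega_1$ be unit multivectors representing the ranges of these two parts. Then $\det P_{JJ}=\ip{e_J}{\omega_0\wedge\omega_1}^2=\ip{\omega_J}{\omega_1}^2$, where $\omega_J$ is obtained by contracting $e_J$ with $\omega_0$ and projecting to $F'^\perp$. This $(m-2)$-vector is simple and has norm at most one. By Lemma \ref{l-minor}, the conditional $L^2$ norm of $\det P_{JJ}$ is at most $N/\binom{N-4}{m-2}$. Since $B$ is a function of $(Pu,Pv)$, formula \eqref{cb} and Minkowski's inequality yield
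\begin{equation}\label{det}
\E\big[\det(PW+Q(I-W))^2\,\big|\,B\big]^{1/2}\le N\binom{N-4}{m-2}^{-1}a(W).
\end{equation}

Given $B$, the subspace $V$ is uniform of dimension $m-2$ in $F^\perp$, again by rotational invariance. The conditional Cauchy--Schwarz inequality, \eqref{small} and \eqref{det} now bound the integrand of \eqref{kr} by $KN^9a(W)b(Z)\pi(Z)^{1/2}$.

Finally, let $(\sigma,\tau)$ be assigned to $Z$. For Gaussian $G$, the density of $Z_{\sigma,\tau}(G)$ at $Z$ is
\[
\Big(\frac N{2\pi\sigma^2}\Big)^{N/2}\exp\Big(-\frac{N\|u+\tau v\|^2}{2\sigma^2}\Big)\det(W+\tau(I-W))
\ \ge\ \frac1K\Big(\frac N{2\pi e\sigma^2}\Big)^{N/2}\tau^d\,a(W).
\]
Here we used \eqref{match} and kept only the terms of degree $d$ in $\tau$. For the values \eqref{param}, the right side equals $a(W)b(Z)/K$, and rounding changes it by a bounded factor. Integrating over $Z$ completes the proof.
\end{proof}

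\subsection{Variational properties of nearly flat increments}

Fix $(\sigma,\tau)\in{\cal G}$ and $\eta\in[K\sqrt{\log N/N},1/4]$, and put $\zeta:=\gamma\eta/100$. Let $G\in{\cal T}_{\sigma,\tau}$, and let $\Gamma\ni(0,0)$ be the graph of the subdifferential of a closed convex function. We say that $\Gamma$ is \emph{$(\eta,r)$-curved} at $G$ if a Gaussian vector $H$ has the following property with probability at least $1/2$: $\|\Pi_FH\|\le\zeta$, and for every $s\in(0,r]$ there is $(x',y')\in s^{-1}\Gamma$ with
\begin{equation}\label{probe}
\|x'+y'-H\|\le\zeta,\qquad|\ip{x'}H-\mu|\le\zeta,\qquad\|\Pi_Fx'\|\le\zeta,\qquad\|x'\|^2\le\mu-\eta .
\end{equation}

\begin{lemma}\label{l-width}
Let $\Gamma$ be $(\eta,r)$-curved at $G$, and let $V'$ be a uniform $(m-2)$-dimensional subspace of $F^\perp$. With probability at least $1-2e^{-N\eta^2/K}$, no $(x,y)\in\Gamma$ satisfies
\begin{equation}\label{viol3}
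0<\|x\|\le r,\quad\ip xy\le\gamma\zeta\|x\|^2,\quad\dist(x,F)\ge\gamma\|x\|,\quad\|\Pi_{V'}x\|\le\zeta\|x\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,y)\in\Gamma$ satisfy the first three conditions, and put $\widetilde x:=\Pi_{F^\perp}x$. Let $H$ have the property above. Take $s:=\gamma\|x\|/4$, a corresponding pair $(x',y')$, and $\eta':=\mu-\|x'\|^2\ge\eta$. By \eqref{probe},
\[
\ip{x'}{y'}\le\eta'+2\zeta,\qquad\ip x{x'}\le(\sqrt\mu-\eta'/2)\|\widetilde x\|+\zeta\|x\|.
\]
Cyclic monotonicity at the points $(0,0)$, $(sx',sy')$ and $(x,y)$ gives $s\ip x{y'}\le\ip xy+s^2\ip{x'}{y'}$. Hence
\[
\ip x{y'}\le4\zeta\|x\|+\tfrac\gamma4(\eta'+2\zeta)\|x\|\le\tfrac{\eta'}4\|\widetilde x\|+5\zeta\|x\|.
\]
Adding these estimates, we obtain
\[
\ip{\widetilde x}H\le\ip x{x'+y'}+2\zeta\|x\|\le\big(\sqrt\mu-\eta'/4+8\zeta/\gamma\big)\|\widetilde x\|\le(\sqrt\mu-\eta/8)\|\widetilde x\|.
\]
Let $S$ be the set of all the vectors $\widetilde x/\|\widetilde x\|$. The $1$-Lipschitz function $H\mapsto\sup_{z\in S}\ip zH$ has a median at most $\sqrt\mu-\eta/8$, so $w(S)\le\sqrt\mu-\eta/8+K/\sqrt N$. Lemma \ref{l-gordon} with $t=\eta/24$ gives $\|\Pi_{V'}x\|\ge\gamma\eta\|x\|/72>\zeta\|x\|$ for all such $x$, with the stated probability.
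\end{proof}

Let $\Gamma^G:=\{(x/\sigma,\tau y/\sigma):(x,y)\in\Gamma_Z\}$, where $Z=Z_{\sigma,\tau}(G)$. It consists of the pairs $(x,h-x)$ with $x=f(G+h)-f(G)$. Part (ii) below passes from the Jacobian to increments of all sizes without any continuity of the Jacobian. It combines the Maurey--Pisier rotation \cite{P86} with a maximal inequality.

\begin{lemma}\label{l-curved}
{\rm(i)} Let $G\in{\cal T}_{\sigma,\tau}$ and $0\preceq W\preceq I$. If $|N^{-1}\tr W-\mu|\le\zeta/2$ and $\eta(W)\ge2\eta$, then $\Gamma(W)$ is $(\eta,r)$-curved at $G$ for every $r>0$.

{\rm(ii)} Let $\alpha_{\sigma,\tau}:=\Prob\big(|N^{-1}\tr{\rm D}f(G)-\mu|\le\delta/4,\ \eta({\rm D}f(G))<2\eta\big)$. Then
\[
\Prob\big(G\in{\cal T}_{\sigma,\tau},\ \Gamma^G\text{ is not $(\eta,\eta/K)$-curved at }G\big)\le K\eta^{-1}\big(\alpha_{\sigma,\tau}+e^{-N\eta^2/K}\big).
\]
\end{lemma}

\begin{proof}
(i) Take $x'=WH$ and $y'=H-x'$. The means of $\ip{x'}H$ and $\|x'\|^2$ are $N^{-1}\tr W$ and $N^{-1}\tr W-\eta(W)$. Their variances, and the means of $\|\Pi_Fx'\|^2$ and $\|\Pi_FH\|^2$, are at most $2/N$. Chebyshev's inequality proves the claim.

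(ii) Let $\zeta_1:=\zeta/K_1$, where $K_1$ is a large constant. Let ${\cal E}$ be the set of pairs $(G,H)$ for which either $W:={\rm D}f(G)$ does not exist, or
\begin{equation}\label{pre}
\|G\|\le3,\qquad\|f(G)\|\le2,\qquad|\ip G{f(G)}-\mu|\le\zeta_1
\end{equation}
holds and one of the following fails:
\begin{equation}\label{post}
\|WH\|^2\le\mu-2\eta+3\zeta_1,\quad|\ip{WH}H-\mu|\le3\zeta_1,\quad|\ip{WH}G|+|\ip{WH}{f(G)}|\le\zeta_1 .
\end{equation}
Let $G,H$ be independent Gaussian vectors. By Lemma \ref{l-div} and the definition of $\alpha_{\sigma,\tau}$, condition \eqref{pre} implies $|N^{-1}\tr W-\mu|\le2\zeta_1$ and $\eta(W)\ge2\eta$ outside an event of probability $\alpha_{\sigma,\tau}+2e^{-N\zeta_1^2/12}$. The usual tail bounds for linear and quadratic forms in $H$ then give
\[
\Prob({\cal E})\le\alpha_{\sigma,\tau}+Ke^{-N\zeta_1^2/K}.
\]

The rotations $(G_s,H_s):=(G\cos s+H\sin s,\,-G\sin s+H\cos s)$ form a measure-preserving flow. The maximal ergodic inequality \cite{K85} states that
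\[
M:=\sup_{s>0}\frac1s\int_0^s{\bf 1}_{\cal E}(G_a,H_a)\,da\qquad{\rm satisfies}\qquad\Prob(M>\zeta_1)\le\Prob({\cal E})/\zeta_1 .
\]

Suppose that $G\in{\cal T}_{\sigma,\tau}$, $\|H\|\le2$ and $M\le\zeta_1$. For $0\le a\le s\le r:=\zeta_1/20$, we have $\|G_a\|,\|H_a\|\le3$, and $G_a$, $H_a$, $f(G_a)$ are within $3a$ of $G$, $H$, $f(G)$. By \eqref{match}, every such $G_a$ satisfies \eqref{pre}. Define $(x',y')\in s^{-1}\Gamma^G$ by
\[
x':=\frac{f(G_s)-f(G)}s=\frac1s\int_0^s\frac d{da}f(G_a)\,da,\qquad y':=\frac{G_s-G}s-x' .
\]
The integrand has norm at most $3$. Outside a set of $a$ of measure at most $\zeta_1s$, it equals ${\rm D}f(G_a)H_a$ and \eqref{post} holds at $(G_a,H_a)$. Averaging gives, with an absolute constant $K_0$,
\[
\|x'\|^2\le\mu-2\eta+K_0\zeta_1,\qquad|\ip{x'}H-\mu|+|\ip{x'}G|+|\ip{x'}{f(G)}|+\|x'+y'-H\|\le K_0\zeta_1 .
\]
By \eqref{match}, the Gram matrix of $G$ and $f(G)$ has an inverse bounded in terms of $\delta$. So \eqref{probe} holds for every $s\in(0,r]$ if $K_1$ is large enough.

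The events $\|H\|>2$ and $\|\Pi_FH\|>\zeta$ have probability at most $Ke^{-N\eta^2/K}$. Markov's inequality, applied to the conditional probability of failure given $G$, completes the proof.
\end{proof}

\section{On the augmented Lagrangian method for RCOP}\label{sec-main}

\subsection{General convex functions}

We can now prove the main result.

\begin{theorem}\label{th-local}
There is a constant $K$, depending only on $\delta$ and $\Lambda$, with the following property. Let $\theta$ be any proper closed convex function on $\R^N$, and let $K\sqrt{\log N/N}\le t\le1$. Outside an event of probability $Ke^{-Nt^2/K}$, Assumption C1 implies that the KKT pair is unique and regular, and that $W:={\rm D}\prox_\theta(\ol Z)$ satisfies the following.
\begin{itemize}
\item[\rm(i)] If $\eta(W)\ge t$, then
\[
\eta(W)/K\ \le\ \kappa(W)\ \le\ \lambda(W,L^\perp)\ \le\ K\eta(W).
\]
In particular, for every $c>0$ the exact local ratio \eqref{ratio} of the augmented Lagrangian method lies between $1/(1+Kc\,\eta(W))$ and $1/(1+c\,\eta(W)/K)$.
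\item[\rm(ii)] If $\eta(W)<t$, then $\kappa(W)\le Kt$.
\end{itemize}
\end{theorem}

\begin{proof}
Uniqueness and regularity were shown in Section 3.2, and by Lemma \ref{l-adm} we may suppose that $\ol Z$ is admissible. Call an admissible $Z$ \emph{typical} if $W={\rm D}\prox_\theta(Z)$ exists and $|N^{-1}\tr W_\tau-\mu|\le t/K_1$. Here $\tau$ is the parameter assigned to $Z$, and $K_1$ is a large constant. By \eqref{match} and Lemma \ref{l-div}, the points $G\in{\cal T}_{\sigma,\tau}$ for which $Z_{\sigma,\tau}(G)$ is not typical have Gaussian measure at most $2e^{-Nt^2/K}$.

Suppose that a set ${\cal U}$ has $\pi(Z)\le KNe^{-Nt^2/K}$ at all typical $Z$. Proposition \ref{p-plant}, averaged over $\widehat X$ and $\widehat Y$, then gives
\[
\Prob\big((\ol Z,V)\in{\cal U}\big)\le KN^{12}e^{-Nt^2/K}.
\]
The lower bound on $t$ absorbs the factor $N^{12}$. We use this for three sets.

\emph{The lower bound in {\rm(i)}.} For $Z$ with $\eta(W)\ge t$, put $\eta:=\eta(W)/(2\Lambda_1)$, $\zeta:=\gamma\eta/100$, $\kappa:=\gamma\zeta/(4\Lambda_1)$ and $\rho:=1$. Let ${\cal U}$ consist of the pairs $(Z,V)$ for which $\eta(W)\ge t$ and some $(x,y)\in\Gamma(W)$ satisfies \eqref{viol2}. In that case $(x/\sigma,\tau y/\sigma)\in\Gamma(W_\tau)$ satisfies \eqref{viol3} with $r=\Lambda_1$. Since $\eta(W_\tau)\ge2\eta$, Lemmas \ref{l-curved}(i) and \ref{l-width} give the required bound on $\pi(Z)$ at typical $Z$. By Lemma \ref{l-adm}(ii), we may therefore suppose that no pair in $\Gamma(W)$ satisfies \eqref{viol} at $\ol Z$.

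Replacing $(\theta,L)$ by $(\theta^*,L^\perp)$ exchanges $x$ and $y$, and preserves $\Phi$, the curvature and Assumption C1. So the same conclusion holds for pairs with $\|y\|\ge\|x\|$. Hence $\kappa(W)\ge\kappa\ge\eta(W)/K$.

\emph{The upper bound in {\rm(i)}.} Let $Z$ be typical with $\eta(W)\ge t$. The restriction of the form $\Omega_{W_\tau}$ to $F^\perp$ is $\Omega_{\widetilde W}$ for an operator $0\preceq\widetilde W\preceq I$ on $F^\perp$. By the Courant--Fischer formula, the increasingly ordered eigenvalues $w_i$ of $W_\tau$ and $\widetilde w_i$ of $\widetilde W$ satisfy $w_i\le\widetilde w_i\le w_{i+2}$. So the traces of the two operators differ by at most $2$, as do the traces of their squares. Lemma \ref{l-upper} thus applies in $F^\perp$, with dimensions $N-2$ and $m-2$. For a uniform $V'$ it gives
\[
\lambda(W_\tau,V')=\lambda(\widetilde W,V')\le K\eta(W)
\]
outside an event of probability $KNe^{-Nt/K}$. Take for ${\cal U}$ the pairs with $\eta(W)\ge t$ at which this inequality fails. Since $V\subseteq L^\perp$, we obtain $\lambda(W,L^\perp)\le\Lambda_1\lambda(W_\tau,V)\le K\eta(W)$ at $\ol Z$. Proposition \ref{p-local} gives the rest of (i).

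\emph{Proof of {\rm(ii)}.} Let $Z$ be typical with $\eta(W)<t$, and put $W':=(1-t)W_\tau+t\mu I$. Then $|N^{-1}\tr W'-\mu|\le t/K_1$. Since $w(1-w)$ is concave and $1$-Lipschitz on $[0,1]$, we have $\delta t/2\le\eta(W')\le Kt$. The preceding argument, with $W'$ in place of $W_\tau$, gives $\lambda(W',L^\perp)\le Kt$ at $\ol Z$. By Proposition \ref{p-local} and $\|W'-W_\tau\|_2\le t$, we get $\kappa(W_\tau)\le Kt$, and so $\kappa(W)\le Kt$.
\end{proof}

Part (ii) cannot contain an upper bound on $\lambda(W,L^\perp)$, since on a linear program the method with exactly solved subproblems terminates finitely. A small $\kappa(W)$ does slow the Douglas--Rachford iteration $Z\mapsto Z-(\Phi(Z)-\xi)$, which is the alternating direction version of \eqref{alm} with $c=1$. Its step lengths do not increase, so from a suitable point near $\ol Z$ it needs at least $1/(4\kappa(W))$ steps to halve the error.

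Theorem \ref{th-local} does not say how close to the solution the linear rate begins. Assumption C2 settles this.

\begin{theorem}\label{th-global}
There are constants $R$ and $K$, depending only on $\delta$ and $\Lambda$, with the following property. Suppose that $\theta$ satisfies Assumption C2 with parameters $(R,\eta_0,\alpha)$, where $K\sqrt{\log N/N}\le\eta_0\le1/4$. Outside an event of probability $KN^{12}\alpha+Ke^{-N\eta_0^2/K}$, Assumption C1 implies that
\begin{equation}\label{global}
\|\Phi(Z)-\xi\|\ge\frac{\eta_0}K\min\{\|Z-\ol Z\|,\eta_0\}\quad\forall\,Z\in\R^N .
\end{equation}
Consequently, the estimates \eqref{rate} hold with $\kappa=\eta_0/K$ and $\rho=\eta_0$, for every $c>0$, every $Y^0$ and every $k\ge0$.
\end{theorem}

\begin{proof}
Take $R:=2\Lambda_1^2$, $\eta:=\eta_0/2$, $\zeta:=\gamma\eta/100$ and $\kappa:=\gamma\zeta/(4\Lambda_1)$. Let $r=\eta/K$ be the radius in Lemma \ref{l-curved}(ii), and put $\rho:=r/\Lambda_1$. Let ${\cal U}$ consist of the pairs $(Z,V)$ for which some $(x,y)\in\Gamma_Z$ satisfies \eqref{viol2}. In that case $(x/\sigma,\tau y/\sigma)\in\Gamma^G$ satisfies \eqref{viol3}. By Proposition \ref{p-plant} and Lemmas \ref{l-width} and \ref{l-curved}(ii),
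\[
\Prob\big((\ol Z,V)\in{\cal U}\,\big|\,\widehat X,\widehat Y\big)\le KN^{10}\sum_{(\sigma,\tau)\in{\cal G}}\big(\alpha_{\sigma,\tau}+e^{-N\eta^2/K}\big).
\]
The vector $\widehat X+\tau\widehat Y+\sigma G$ has the law of $\sigma'G$ for some $\sigma'\in[1/\Lambda_1,2\Lambda_1]$. So Assumption C2 gives $\E\,\alpha_{\sigma,\tau}\le\alpha$. By Lemma \ref{l-adm}, outside an event of the stated probability no increment at $\ol Z$ satisfies \eqref{viol}.

We have ${\rm D}\prox_{\tau\theta^*}(\sigma'G)=I-{\rm D}\prox_{\theta/\tau}(\sigma'G/\tau)$. By the choice of $R$, the same argument therefore applies to $(\theta^*,L^\perp)$ and covers the increments with $\|y\|\ge\|x\|$. Thus the hypothesis of Proposition \ref{p-rate} holds with $\kappa,\rho\ge\eta_0/K$. This gives \eqref{global} after enlarging $K$, and a second use of Proposition \ref{p-rate} gives the rates.
\end{proof}

\subsection{Products of cones and semidefinite nuclear norm problems}

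In this subsection constants may also depend on the fixed parameters in each statement, but never on the dimensions. We first give a criterion for Assumption C1.

\begin{lemma}\label{l-bound}
Let $b\ge1$, and let $\|\cdot\|_\diamond$ be a norm on $\R^N$ such that
\begin{equation}\label{kashin}
\E\sup\{\ip xG:\|x\|\le1,\ \|x\|_\diamond\le s\}\le b\sqrt s\quad\forall\,s\in(0,1].
\end{equation}
There is $\beta_0=\beta_0(\delta,b)$ with the following property. If both $\theta$ and $\theta^*$ are bounded below by $\beta_0\|\cdot\|_\diamond-\beta'$, then Assumption C1 holds with $\Lambda=2\beta_0+\beta'$ with probability at least $1-Ke^{-N/K}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l-gordon} to the unit vectors with $\|x\|_\diamond\le\delta/(4b^2)$, for each of the subspaces $L^\perp$ and $L$. With the stated probability, $\|\xi\|\le2$ and
\[
\|x\|\le K_0\big(\min\{\|Px\|,\|Qx\|\}+\|x\|_\diamond\big)\quad\forall\,x,
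\]
where $K_0=K_0(\delta,b)$. Put $\beta_0:=4K_0$. Let $\|\Phi(Z)\|\le2$, $X:=X(Z)$, $Y:=Y(Z)$ and $D:=\|X\|+\|Y\|$. Then
\[
\beta_0(\|X\|_\diamond+\|Y\|_\diamond)-2\beta'\le\theta(X)+\theta^*(Y)=\ip{PX}Y+\ip X{QY}\le2D .
\]
Hence $D\le4K_0+(D+\beta')/2$, that is, $D\le\Lambda$.

It remains to solve $\Phi(Z)=\xi$. The function $\theta$ is coercive, and $0\in{\rm int\,dom}\,\theta$ because $\theta^*$ is coercive. So the minimum of $\theta$ on $L$ is attained and has a multiplier, which gives a point $Z_0$ with $\Phi(Z_0)=0$. For $s>0$ the strongly monotone equation $\Phi(Z)+s(Z-Z_0)=\xi$ has a solution $Z_s$, and monotonicity gives $\|\Phi(Z_s)\|\le\|\xi\|\le2$. Thus $Z_s$ is bounded, and any cluster point as $s\downarrow0$ solves \eqref{kkt}.
\end{proof}

Let ${\cal C}\subset\R^l$ be a pointed closed convex cone with nonempty interior. Fix $a\in{\rm int}\,{\cal C}$ and $a^*\in{\rm int}\,{\cal C}^*$, where ${\cal C}^*$ is the dual cone. For $N=lk$ and $\beta>0$, put $S_0:=\beta N^{-1/2}(a,\dots,a)$, $C:=\beta N^{-1/2}(a^*,\dots,a^*)$ and
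\begin{equation}\label{cone}
\theta(X):=\ip C{S_0+X}+\iota_{{\cal C}^k}(S_0+X),
\end{equation}
where $\iota$ denotes the indicator function. Then (RCOP) is the conic program
\[
\min\ \ip{C-Y_0}S\quad{\rm s.t.}\quad S\in S_0+X_0+L,\ \ S\in{\cal C}^k ,
\]
and $1/\beta$ measures the relative size of the perturbations.

\begin{theorem}\label{th-cone}
Let ${\cal C}$ be semialgebraic, and fix $\beta$ sufficiently large in terms of $\delta,{\cal C},a,a^*$. There is a constant $K$, independent of $k$ and $m$, for which the following holds.
\begin{itemize}
\item[\rm(i)] If ${\cal C}$ is not polyhedral, then with probability at least $1-Ke^{-N/K}$ there is a unique KKT pair, and \eqref{eb} and \eqref{rate} hold with $\kappa=\rho=1/K$.
\item[\rm(ii)] If ${\cal C}$ is polyhedral, then with probability at least $1-K/N$ there is a unique KKT pair, and \eqref{eb} fails for every $\rho>0$ and every $\kappa>K\sqrt{\log N/N}$.
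\end{itemize}
\end{theorem}

\begin{proof}
Let $\|x\|_\diamond:=N^{-1/2}\sum_{i=1}^k\|x_i\|$, where the $x_i\in\R^l$ are the blocks of $x$. Write the blocks of $G$ as $g_i/\sqrt N$. For $\|x\|\le1$ and $T>0$,
\[
\ip xG\le T\|x\|_\diamond+\Big(N^{-1}\sum_i\|g_i\|^2{\bf 1}_{\{\|g_i\|>T\}}\Big)^{1/2}.
\]
The last term has mean at most $(l+1)/T$. Taking $T=s^{-1/2}$ gives \eqref{kashin} with $b=l+2$. We have
\begin{equation}\label{conj}
\theta^*(Y)=\ip{S_0}{C-Y}-\ip{S_0}C+\iota_{({\cal C}^*)^k}(C-Y).
\end{equation}
Since $a$ and $a^*$ are interior points, $\theta$ and $\theta^*$ are bounded below by $c_0\beta\|\cdot\|_\diamond-K$ with $c_0=c_0({\cal C},a,a^*)>0$. So Lemma \ref{l-bound} gives Assumption C1.

The Jacobian of $\prox_{\tau\theta}$ at $\sigma G$ is block diagonal, with the independent blocks ${\rm D}\Pi_{\cal C}(\beta(a-\tau a^*)+\sigma g_i)$. If ${\cal C}$ is polyhedral, every Jacobian of $\Pi_{\cal C}$ is a projector. The curvature is then zero, and Theorem \ref{th-local}(ii) gives (ii).

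Conversely, suppose that $W:={\rm D}\Pi_{\cal C}$ is a projector almost everywhere. Being semialgebraic, $\Pi_{\cal C}$ is $C^2$ on a dense open set with finitely many components, and $W^2=W$ there. Since $\Pi_{\cal C}$ is a gradient, the trilinear form $\ip{h_1}{{\rm D}W[h_3]h_2}$ is symmetric. Differentiating $W^2=W$ shows that this form vanishes when $h_1,h_2$ both lie in the range of $W$, or both lie in its kernel. Among any three vectors taken from these two subspaces, two lie in the same one. Hence ${\rm D}W=0$. Thus $\Pi_{\cal C}$ is a continuous selection of finitely many affine mappings, and so is affine on each cell of a finite polyhedral subdivision \cite[Section 2.2]{S12}. Its range ${\cal C}$ is a convex finite union of polyhedra, and is therefore polyhedral.

If ${\cal C}$ is not polyhedral, it follows that the expectation of $\tr W(I-W)$ for one block is positive. It is continuous in $(\sigma,\tau)$, so it is bounded away from zero on $[1/R,R]^2$. Hoeffding's inequality gives Assumption C2 with $\eta_0=1/K$ and $\alpha=e^{-N/K}$. Theorem \ref{th-global} gives (i).
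\end{proof}

We finally consider the two nonpolyhedral terms of \cite{ZZW17}, allowing a rectangular matrix in the nuclear norm. Identify $\R^N$ with $\R^{p\times q}\times{\cal S}^n$ under the Frobenius norm, where $p\le q$, and put $N_2:=n(n+1)/2$. Either factor may be absent. Let
\begin{equation}\label{sdnop}
\theta(M,S):=\beta p^{-1/2}\|M_0+M\|_*+\ip C{S_0+S}+\iota_{{\cal S}^n_+}(S_0+S),
\end{equation}
where $S_0,C\succeq\beta n^{-1/2}I$ and $\|M_0\|,\|S_0\|,\|C\|\le\beta_1$. The rank of $M_0$ is arbitrary.

\begin{theorem}\label{th-sdnop}
Fix $\beta\ge\beta_0(\delta,5)$ and $\beta_1$. Suppose that $|m-N_2|\ge\delta N$, which is automatic if one factor is absent. Then, with probability at least $1-Ke^{-N/K}$, problem {\rm(RCOP)} with \eqref{sdnop} has a unique KKT pair, and \eqref{eb} and \eqref{rate} hold with $\kappa=\rho=1/K$. Here $K$ depends only on $\delta$, $\beta$ and $\beta_1$.
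\end{theorem}

\begin{proof}
Let $\|(M,S)\|_\diamond:=p^{-1/2}\|M\|_*+n^{-1/2}\|S\|_*$. The spectral norms of the two blocks of $G$ have means at most $2\sqrt{q/N}$ and $2\sqrt{n/N}$, so \eqref{kashin} holds with $b=5$. The conjugate of the nuclear norm term is $-\ip{M_0}{\cdot}$ on a subset of the ball of radius $\beta$, and is $+\infty$ elsewhere. The conjugate of the remaining terms has the form \eqref{conj}. Hence $\theta,\theta^*\ge\beta\|\cdot\|_\diamond-K$, and Lemma \ref{l-bound} gives Assumption C1.

To verify Assumption C2, fix $\sigma,\tau\in[1/R,R]$. Write $G=(G_1,G_2)$, and let $W_1\oplus W_2$ be the Jacobian of $\prox_{\tau\theta}$ at $\sigma G$. Suppose that $\|G\|\le2$ and $|\tr W_1+\tr W_2-m|\le\delta N/4$. Then
\[
\text{either (a)}\ \ \tr W_1\ge\delta N/4,\qquad\text{or (b)}\ \ \delta N/2\le\tr W_2\le N_2-\delta N/2 .
\]
Put $s:=\delta/(32R)$. If two proximal mappings differ by at most $s$ everywhere, apply Lemma \ref{l-div} to their difference at $\sigma G$, divided by $\sigma$. It shows that the traces of their Jacobians at $\sigma G$ differ by at most $(2s/\sigma+\delta/16)N\le\delta N/8$, outside an event of probability $2e^{-N/K}$. We use this comparison three times, together with the formulas for Jacobians of spectral operators \cite{DSST18}.

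\emph{Case} (a). Let $z_1,\dots,z_p$ be the singular values of $\sqrt p\,(M_0+\sigma G_1)$, and put $b_i:=(z_i-\tau\beta)_+$. Almost surely, the eigenvalues of $W_1$ are
\[
{\bf 1}_{\{b_i>0\}},\qquad\frac{b_i-b_j}{z_i-z_j}\ \ (i<j),\qquad\frac{b_i+b_j}{z_i+z_j}\ \ (i<j),\qquad\frac{b_i}{z_i}\ \ (q-p\text{ times each}).
\]
Raising the threshold from $\tau\beta$ to $\tau\beta+s$ changes the proximal mapping by at most $s$. The new trace is at most $2q\,\#\{i:b_i>s\}$. Hence at least $\delta p/16$ indices have $b_i>s$. Since $\sum_iz_i^2\le Kp$, there is a constant $T$ such that at most $\delta p/32$ indices have $z_i>T$. So $J:=\{i:b_i>s,\ z_i\le T\}$ has at least $\delta p/32$ elements. For $i\in J$ and $z_j\le T$, the eigenvalues of the last two types lie in $[s/(2T),\,1-\tau\beta/(2T)]$. Their number is at least
\[
|J|\big(q-p+(p/2-1)/2\big)\ge|J|q/8\ge N/K,
\]
where we used $q^2\ge pq\ge\delta N/4$.

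\emph{Case} (b). Let $z_1,\dots,z_n$ be the eigenvalues of $\sqrt n\,(S_0-\tau C+\sigma G_2)$. Almost surely, the eigenvalues of $W_2$ are ${\bf 1}_{\{z_i>0\}}$ and $((z_i)_+-(z_j)_+)/(z_i-z_j)$ for $i<j$. Shifting the argument of $\Pi_{{\cal S}^n_+}$ by $\mp sn^{-1/2}I$ changes its value by at most $s$. The two new traces are, respectively, at most $n\,\#\{i:z_i>s\}$ and at least $N_2-n\,\#\{i:z_i<-s\}$. So both index sets have at least $\delta N/(4n)\ge\delta n/8$ elements. For a suitable constant $T$, at most $\delta n/16$ indices have $|z_i|>T$. Since $n^2\ge N_2\ge\delta N$, at least $(\delta n/16)^2\ge N/K$ eigenvalues of $W_2$ lie in $[s/(2T),\,1-s/(2T)]$.

In both cases the curvature is at least $1/K$. Thus Assumption C2 holds with $\eta_0=1/K$ and $\alpha=Ke^{-N/K}$, and Theorem \ref{th-global} completes the proof.
\end{proof}

\section{Conclusions}\label{sec-end}

For convex problems with uniformly random constraints, one trace of the Jacobian of the proximal mapping determines the order of both the KKT condition number and the ratio constant of the augmented Lagrangian method. Curvature bounded away from zero at the solution is necessary and sufficient for a dimension-free local error bound, and curvature at Gaussian points gives a global one. In this model, the terms that distinguish the second order theory of nonpolyhedral problems from that of linear programming are the ones that make the problems well conditioned.

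The results are limited to convex problems in which $m$ and $N-m$ are proportional to $N$, and the constants depend on the bound $\Lambda$, which measures the solution against the Gaussian part of the data. We have not treated nonlinear constraints, structured constraints such as those of matrix completion, or the case $m=o(N)$.

\end{document}
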